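# Perfectly Topology-Private Data Aggregation against t ≥ 2 Colluding Nodes Has Exponential Cost on (t+1)-Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In consensus-based data aggregation each node knows only its own neighbors, and secrecy of the remaining topology has been proposed as a protection that needs no cryptography. We study the cost of maintaining this secrecy. Fix $t\ge2$, and consider synchronous algorithms, without any shared setup, that aggregate on every $(t+1)$-connected network with $n$ nodes and degree at most $4(t+1)$. Suppose that the view of any $t$ curious nodes, given their neighbor sets, depends on the topology by at most $\sigma$ in total variation. We prove that the number of rounds times the message length is $\Omega(\min\{2^{cn},\sigma^{-c}\})$, where $c>0$ depends only on $t$. On these networks, perfect topology privacy therefore has exponential cost, and negligible leakage has superpolynomial cost. The bound covers nonlinear and randomized algorithms. In contrast, data privacy alone and computational topology privacy are known to be achievable at polynomial cost, the latter under standard cryptographic assumptions.

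## I. Introduction

Sensor networks and metering systems often need the sum of values that their nodes do not wish to disclose. Average consensus computes this sum using only local knowledge. Noise that cancels over time can mask the values without changing the result, as in the algorithms of Mo and Murray [1] and of He, Cai, Cheng, Pan and Shi [2]. Over secure links, Gupta, Katz and Chopra [3] showed that one round of masking gives perfect data privacy against $t$ colluding curious nodes whenever the network is $(t+1)$-connected.

The topology can be sensitive too. He et al. [2] run consensus over logical links, so that a node knows its neighbors but not the whole graph. They regard the hidden topology as an additional protection, and their aim is to do without cryptographic tools. However, the messages of an algorithm depend on the graph and may reveal it. This raises the question of whether a better noise process, or any other efficient method without cryptography, can keep the topology hidden during aggregation.

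Cryptographers study this requirement as topology-hiding computation, formalized by Moran, Orlov and Richelson [4] after earlier work of Hinkelmann and Jakoby [5]. Akavia, LaVigne and Moran [6] achieve it in polynomial time on all connected graphs, under the decisional Diffie–Hellman or quadratic residuosity assumption. Ball et al. [7] studied when assumptions can be avoided. The closest work is [8]. It shows that against one curious node, with $n$ public, information-theoretic topology hiding is feasible if all candidate graphs are 2-connected, and requires key agreement otherwise. Banoun, Boyle and Cohen [9] treat wheels and related classes, and Li et al. [10] design feedback to protect the topology of consensus dynamics. The impossibility results known to us use coalitions that can disconnect a candidate graph or that contain half of the nodes. We know of no earlier superpolynomial lower bound on cost for a small coalition that cannot disconnect the network.

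We prove such a bound for every fixed $t\ge2$, on $(t+1)$-connected graphs of bounded degree. From any inexpensive topology-private algorithm we construct *insulators*, which are subgraphs whose boundary links carry almost independent traffic. Insulators can isolate the aggregator statistically even though the graph remains $(t+1)$-connected.

The construction has two main parts. First, privacy forces any $t$ of the $t+1$ boundary links of a suitable subgraph to be almost independent. We use this to halve the remaining dependence by adding a constant number of nodes. Second, errors could grow from round to round through rare signals that cross an insulator. We show that such signals would tell two colluding nodes from which direction they came. This gives an error reduction that sustains the construction for exponentially many rounds.

Section II gives the model. Section III states the lower bound and derives it from three theorems on insulators. Section IV discusses its limits, and the appendices contain the remaining proofs.

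## II. System Model and Problem Formulation

### A. System Model

Fix $t\ge2$, put $d=t+1$, and let $n>d$. Let $\mathcal G$ be the set of undirected $d$-vertex-connected graphs on $V=\{1,\dots,n\}$ with maximum degree at most $4d$. The network is an unknown $G\in\mathcal G$.

Node $i$ knows $n$, its label $i$ and its neighbor set $N_i$. It has an initial state $x_i(0)\in\{0,1\}$ and a private random tape. The tapes are independent, so there are no pre-shared keys.

An algorithm runs for $R\ge1$ synchronous rounds. In each round, every node sends a string of at most $b$ bits to each neighbor over a secure link. The *view* of a node consists of its initial knowledge, its tape and its messages. Each string it sends is an arbitrary function of its current view. Broadcasting one value to all neighbors, as in [1], [2], is a special case.

We encode each string in exactly $b+1$ bits and define the *cost* as the number of bits on a link,
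$$C=2R(b+1).$$
We split the rounds into *steps*, each reserved for one bit from one node to another in a fixed order. A step reserved for a non-edge is empty. The *transcript* $X_e^k$ consists of the bits sent on edge $e$, in both directions, during the first $k$ steps. The rules of the nodes are extended arbitrarily to histories that cannot occur.

### B. Problem Formulation

The aggregator polls node 2. An algorithm is *accurate* if node 2 outputs $\sum_i x_i(0)$ with probability at least $2/3$, for every $G\in\mathcal G$ and all initial states. All distances between probability laws are in total variation.

**Definition II.1.** An algorithm is *$(t,\sigma)$-topology-private* if the following holds for all initial states and every set $A$ of at most $t$ nodes. If $G,G'\in\mathcal G$ give each node of $A$ the same neighbor set, then the joint views of $A$ in $G$ and $G'$ are within distance $\sigma$.

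The usual simulation-based definition of topology hiding, with statistical error $\sigma/2$, implies this one. Definition II.1 does not require privacy of the data.

We only use the initial states $(\xi,0,\dots,0)$, where $\xi$ is a uniform bit that we regard as part of the tape of node 1. The lower bound therefore also applies to broadcast and to the transmission of a single bit.

Throughout, $\kappa$ denotes a constant that depends only on $t$ and may change between occurrences. We write $y\lesssim z$ if $y\le C^{\kappa}z$. Since $C\ge2$, this notation absorbs constant factors. Logarithms have base 2.

## III. The Cost of Topology Privacy

### A. Lower Bound

**Theorem III.1.** *For every $t\ge2$ there is $c>0$ such that every accurate, $(t,\sigma)$-topology-private algorithm for $\mathcal G$, in the model of Section II, satisfies*
$$C\ \ge\ \min\{2^{cn},\ \sigma^{-c}\}.$$
*For $\sigma=0$ the bound is $C\ge2^{cn}$.*

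Equivalently, $C<2^{cn}$ forces $\sigma\ge C^{-1/c}$. This gives the following corollary.

**Corollary III.2.** *Fix $t\ge2$ and a family of accurate algorithms for $\mathcal G$ with cost polynomial in $n$. For all large $n$, there are initial states, a coalition of at most $t$ nodes, and two graphs in $\mathcal G$ giving it the same neighbor sets, such that its views are at distance at least $1/\mathrm{poly}(n)$.*

The corollary covers every accurate noise-adding consensus algorithm with polynomial precision and running time, whatever weights and locally generated noise it uses.

**Remark III.3.** Suppose that an accurate polynomial-time algorithm hides the topology from polynomial-size circuits. The two laws in Corollary III.2 are then samplable by polynomial-size circuits, computationally indistinguishable, and statistically apart. This is the non-uniform form of the condition that Goldreich [11] showed to be equivalent to the existence of pseudorandom generators.

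Theorem III.1 is trivial for $n\le1/c$. We therefore assume that $n$ is large in terms of $t$, and we fix a $(t,\sigma)$-topology-private algorithm.

### B. Pods and Insulators

We use two elementary facts. A *band graph*, which joins the nodes of a line at distance at most $d$, is $d$-connected if it has more than $d$ nodes, and its degrees are at most $2d$. Adding a node with at least $d$ neighbors preserves $d$-connectivity.

A *frame* is a set $L\subset V$ together with $d$ disjoint edges $u_jv_j$, where $u_j\in L$ and $v_j\notin L$. These edges are its *legs*. A *pod* on the frame is a graph on $L$, together with the legs, that satisfies two conditions:

- every node of $L$ has degree at most $4d$;
- merging $v_1,\dots,v_d$ into one vertex gives a $d$-connected graph, called the *closure*.

A band graph on $L$ is a pod. So is $K_d$ with one leg at each node, and so is $K_{d,s}$, for $d-1\le s\le4d-1$, with its legs on the side of size $d$.

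**Lemma III.4.** *Replacing a vertex of degree $d$ in a $d$-connected graph by a pod gives a $d$-connected graph.*

In particular, substitution inside a pod gives a pod, and two pods joined along their legs form a $d$-connected graph.

**Lemma III.5.** *Let $u_1v_1,\dots,u_sv_s$ be disjoint edges, with $s\le t$. Consider the graphs in $\mathcal G$ that contain these edges and in which each $v_j$ is adjacent to none of the $2s$ endpoints except $u_j$. The joint laws of the $s$ transcripts in any two such graphs are within $3\sigma$.*

Both lemmas are proved in Appendix A.

For each pair $e$ of nodes, fix a graph in $\mathcal G$ containing $e$, and let $\pi_e$ be the law of its transcript there. By Lemma III.5, this transcript is within $3\sigma$ of $\pi_e$ in every graph of $\mathcal G$ containing $e$. For several edges, $\pi$ denotes the product of their laws $\pi_e$.

A *dummy* for an endpoint of $e$ draws that endpoint's next bit from the conditional law under $\pi_e$, given the past of $e$ alone. Two dummies facing each other produce the law $\pi_e$. For a subgraph $U$ with edges leaving it, again called legs, let $Q_U$ be the law of the leg transcripts when independent dummies occupy the far ends.

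**Definition III.6.** A pod $S$ is an *$\eta$-insulator at horizon $k$* if $Q_S$ is within $\eta$ of $\pi$ on the first $k$ steps. For $m>d$, the statement $\mathsf{Ins}(k,\eta,m)$ means that every frame with $m\le|L|\le n/2$ carries such a pod.

### C. Construction of Insulators

The first theorem advances the horizon.

**Theorem III.7.** *$\mathsf{Ins}(k,\eta,m)$ implies $\mathsf{Ins}(k+1,\eta',\kappa m)$ with $\eta'\lesssim\eta+\sigma$.*

This increases both the error and the size. The next two theorems repair these losses.

**Theorem III.8.** *If $\eta>0$ and $\eta\ge\sigma$, then $\mathsf{Ins}(k,\eta,m)$ implies $\mathsf{Ins}(k,\eta',\kappa m)$ with $\eta'\lesssim\eta^{4/3}+\sigma$.*

**Theorem III.9.** *There is a constant $\kappa_0>d$, depending only on $t$, with the following property. If $0<\eta\le1/2$, $\eta\ge\sigma$ and $n\ge\kappa_0m$, then $\mathsf{Ins}(k,\eta,m)$ implies $\mathsf{Ins}(k,\eta',\kappa_0\log(C/\eta))$ with $\eta'\lesssim\eta^{1/4}$.*

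The proofs are in Appendices C, D and E, and they use the tools of Appendix B. The new size in Theorem III.9 does not depend on $m$. The old insulators serve only to test the algorithm, and the new ones are built afresh.

### D. Proof of the Lower Bound

Put $\eta=C^{-a}$ and $m=\lceil\kappa_0\log(C/\eta^5)\rceil$, where $a\ge1$ is a large constant depending only on $t$. The exponents hidden in $\lesssim$ below do not depend on $a$.

Suppose that $C<\min\{2^{cn},\sigma^{-c}\}$. If $c$ is small enough in terms of $a$ and $t$, then $\sigma\le\eta^6$ and $n/m$ exceeds any prescribed constant.

We prove $\mathsf{Ins}(k,\eta,m)$ by induction on $k$. For $k=0$, band graphs suffice. Assume that it holds for $k$.

1. Theorem III.7 gives horizon $k+1$, with error $\lesssim\eta$ and size $\kappa m$.
2. Apply Theorem III.8 six times. Since $5<(4/3)^6<6$, we obtain error $\eta_1=C^\kappa\eta^5$ and size $\kappa m$. For large $a$ we have $\eta_1\le1/2$.
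3. Theorem III.9 gives size $\kappa_0\log(C/\eta_1)\le m$ and error $\lesssim\eta^{5/4}$. For large $a$ this error is at most $\eta$.

This completes the induction.

Now let $k$ be the last step. Take $K_{d,d}$ with nodes 1 and 2 on the same side. Replace each vertex of the other side by a barrier, that is, a copy of $K_d$ whose vertices are replaced by insulators. The remaining labels are spread evenly over these insulators, and the resulting graph is in $\mathcal G$.

By Lemma B.3, up to an error $\lesssim\eta$, nodes 1 and 2 communicate only with independent dummies. Node 2 therefore outputs $\xi$ with probability at most $1/2+C^\kappa\eta$. For large $a$ this is less than $2/3$, which contradicts accuracy. Theorem III.1 follows. ∎

## IV. Conclusions and Further Discussions

On $(t+1)$-connected networks of bounded degree, with $t\ge2$, hiding the data and hiding the topology have very different costs. One round of masking hides the data perfectly. Without setup or computational assumptions, hiding the topology perfectly requires exponential cost, even when only one bit is delivered.

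The theorem is a worst-case lower bound. We give no matching algorithm, and we have not optimized $c$. The bound says little when $\sigma$ is a constant or a fixed inverse polynomial, and it does not cover messages of infinite precision.

Two further cases are not settled here. One is $t=1$: Appendix D uses two colluding observers, and Appendix E needs $d\ge3$. The other is connectivity greater than $t+1$, where a coalition can no longer observe all but one leg of a pod.

## Appendix A: The Proofs of Lemmas III.4 and III.5

*Proof of Lemma III.4.* The new graph has two sides joined by $d$ disjoint edges. Each side is a $d$-connected graph with one vertex deleted, so it is $(d-1)$-connected. Remove at most $d-1$ nodes.

If both sides lose a node, each loses at most $d-2$ and stays connected, and one joining edge survives. Otherwise one side is intact. It is connected, and contracting it restores the deleted vertex of the other $d$-connected graph. In both cases the remainder is connected. ∎

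*Proof of Lemma III.5.* For a graph $G$ as in the lemma, define $\widehat G$ as follows. Put a fixed band graph on the nodes other than the $2s$ endpoints. Join each $u_j$ to $d$ fixed nodes of the band. Then give each $v_j$ its neighbors in $G$. The result is $d$-connected, and the band nodes have degree at most $2d+2t$. Hence $\widehat G\in\mathcal G$.

Apply Definition II.1 along the chain $G,\widehat G,\widehat{G'},G'$, with the coalitions $\{v_j\}$, $\{u_j\}$ and $\{v_j\}$ in turn. Each coalition sees all $s$ transcripts. ∎

## Appendix B: Strategies and Barriers

From now on, runs stop at the horizon $k$ under consideration.

We use the rectangle property of communication protocols [12]. A set $U$ of nodes acts on its legs as a *strategy*: the conditional law of its next bit, given the past of these legs, depends only on $U$. Given the leg transcripts, the inside of $U$ is independent of the outside, and its conditional law depends only on $U$. Both statements hold because fixing the transcripts constrains the tapes of the two sides separately. Strategies and dummies are defined arbitrarily on impossible histories.

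**Lemma B.1.**

*(a) Suppose that several strategies communicate with each other, and that the $i$-th produces a law within $\delta_i$ of $\pi$ when run against dummies. Then together they produce a law within $\sum_i\delta_i$ of $\pi$.*

*(b) Let $P,P'$ be laws of bit strings within distance $\delta$. Let $q,q'$ be their conditional probabilities that a given bit is 1, given the preceding bits. Then $\mathbb E_{P'}|q-q'|\le2\delta$.*

*Proof.* (a) Let $Z_i$ be the likelihood ratio of the bits of strategy $i$ relative to the corresponding dummies. On the support of $\pi$, the joint law has density $\prod_iZ_i$. Its distance from $\pi$ is
$$\mathbb E_\pi\Big(1-\prod_iZ_i\Big)_+\le\sum_i\mathbb E_\pi(1-Z_i)_+\le\sum_i\delta_i .$$

(b) For each prefix $x$,
$$P'(x)(q-q')=(1-q)[P(x1)-P'(x1)]-q[P(x0)-P'(x0)].$$
Take absolute values and sum over $x$. ∎

**Lemma B.2.** *Suppose that a pod $S$ occurs in some $G\in\mathcal G$, where its leg transcripts are within $\delta$ of a product law. Then $S$ is an insulator with error $\lesssim\delta+\sigma$.*

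*Proof.* By Lemma III.5, the leg transcripts are within $\kappa(\delta+\sigma)$ of $\pi$. By Lemma B.1(b), at each step the strategy of $S$ differs from the corresponding dummy by at most $\kappa(\delta+\sigma)$ on average under $\pi$. Couple $Q_S$ with $\pi$ bit by bit, and sum over at most $dC$ steps. ∎

**Labels.** When we substitute insulators for boundedly many vertices, we first spread the available labels evenly over them and choose distinct endpoints for their legs. This fixes their frames, and $\mathsf{Ins}(k,\eta,m)$ supplies the insulators. In every construction, at least three insulators share the available labels, so each receives at most $n/2$. Each receives at least $m$ when the constant in the relevant statement is large enough.

**Barriers and faults.** A *barrier* is the pod $K_d$ with each vertex replaced by an $\eta$-insulator. Each of these insulators has one *outer* leg and $d-1$ *inner* legs.

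Let $G\in\mathcal G$ contain at most $\kappa$ disjoint barriers, and call its other nodes *ordinary*. We implement the strategy of each insulator in these barriers as follows. On each leg, a dummy proposes the next bit. Suppose that it proposes 1 with probability $q'$, while the strategy requires probability $q$. An independent coin then calls for a flip so as to turn $q'$ into $q$, and such a call has probability $|q-q'|$ given the past. We call it a *fault*.

An *active* barrier carries out its flips, and a *frozen* barrier ignores them. Dummies and coins have their own tapes, with fresh randomness at each step. The same tapes define one run for each choice of frozen barriers.

- In the *real run*, no barrier is frozen. It gives the legs and the ordinary nodes their true joint law.
- In the *frozen run*, all barriers are frozen. Every barrier then acts as independent dummies.

Two runs agree until the first fault of a barrier that is frozen in only one of them. In particular, the probability $p$ that some fault occurs is the same in the real and frozen runs.

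In a frozen barrier, the inner transcripts have law $\pi$. They and the coins are independent of the history outside the barrier, which includes the outer transcripts and the faults of other barriers. Let $S$ be one of its insulators, with outer leg $e$. The probability that $S$ faults at step $l$ is therefore

- a fixed function $\varphi_S^l(X_e^{l-1})$, given the outside history before step $l$;
- a fixed function $\psi_S^l(X_e^l)$, given the entire outside history.

Write $\Phi_S^l$ and $\Psi_S^l$ for the sums of these functions up to step $l$. Both sums are at most $dC$. By Lemma B.1(b), $\Phi_S^k$ and $\Psi_S^k$ have mean at most $2dC\eta$ under $\pi_e$. Hence, in any graph of $\mathcal G$ containing $e$,
$$\mathbb E\,\Phi_S^k+\mathbb E\,\Psi_S^k\lesssim\eta+\sigma. \tag{1}$$

**Lemma B.3.** *We have $p\lesssim\eta+\sigma$. Thus the real and frozen runs agree except with probability $\lesssim\eta+\sigma$.*

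*Proof.* Sum the functions above over all insulators, and drop the index $S$. Let $y$ be a value of all outer transcripts before step $l$. Let $P(y)$ and $\mu(y)$ be its probabilities in the real and frozen runs.

If $\Psi^{l-1}(y)\le1/2$, then, given $y$, the frozen run has had no fault with probability at least $1/2$. Hence $P(y)\ge\mu(y)/2$. The probability of seeing $y$ and then a first fault at step $l$ is at most $\mu(y)\varphi^l(y)\le2P(y)\varphi^l(y)$.

If the first fault instead follows a prefix with $\Psi^{l-1}(y)>1/2$, then $\Psi^k>1/2$ in the real run. Summing the first case and applying Markov's inequality to the second gives
$$p\le2\,\mathbb E_P\Phi^k+2\,\mathbb E_P\Psi^k .$$
Now apply (1). ∎

## Appendix C: The Proof of Theorem III.7

Take a frame with $\kappa m\le|L|\le n/2$. On $L$, use the pod $K_{d,d-1}$, with ordinary nodes $u_1,\dots,u_d$ on one side and barriers substituted on the other. Do the same on $V\setminus L$ with $v_1,\dots,v_d$. Together these pods form a graph in $\mathcal G$.

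In the frozen run, the views of the $d$ pairs $\{u_j,v_j\}$ up to step $k$ are independent. A bit sent on $u_jv_j$ at step $k+1$ is a function of the view of that pair. By Lemma B.3, the real leg transcripts up to step $k+1$ are within $\lesssim\eta+\sigma$ of a product law. Apply Lemma B.2 at horizon $k+1$. ∎

## Appendix D: The Proof of Theorem III.8

We may assume that $\eta<1$. Put $\theta=\eta^{1/3}$, and take a frame with $\kappa m\le|L|\le n/2$.

**Step 1: The network.** Start with $K_{d,d}$ and mark one vertex. Replace every vertex by the pod $K_{d,d-1}$, and do this three times in all. The resulting graph $J$ is bipartite, $d$-regular and $d$-connected. The descendants of the marked vertex form a pod, and the inner endpoints of its legs lie in one color class. Each replacement increases the distance between two edges from $\ell$ to at least $3\ell+2$. These legs are thus at distance at least 26 from each other.

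A *cell* is the pod $K_{d,4d-1}$ with its $4d-1$ vertices of degree $d$ replaced by barriers. Its other $d$ nodes are *hubs*. Each hub has $4d$ edges, one of which is a leg of the cell.

Replace the vertices of $J$ in the color class above by cells, and all other vertices by barriers. Assign labels so that the marked pod has the given frame. We obtain $G\in\mathcal G$, in which $u_1,\dots,u_d$ are hubs. The hubs and barriers form a bipartite graph, and distances below refer to this graph. Contracting the cells gives $J$, so the hubs $u_j$ are at distance at least 26 from each other.

The neighbor sets of different hubs are disjoint. A *rewiring* permutes the hub labels among the hub positions. Each hub takes its neighbor labels with it and distributes them, in any order, over its $4d$ edges. All other labels stay in place, and we fix an $\eta$-insulator for each frame that arises.

There are at most $\kappa$ rewirings, all in $\mathcal G$, and each hub has the same neighbor set in all of them. Since $t\ge2$, the joint view of any two hubs changes by at most $\sigma$ under rewiring. In every rewiring, Lemma B.3 gives $p\lesssim\theta^3$.

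Assign to each hub its own tape and the tapes of the dummies facing it. Assign to each barrier the tapes of its coins and inner dummies. In the frozen run, the view of a hub depends only on the tapes of that hub. The faults of a barrier depend only on its tapes and those of its adjacent hubs.

**Step 2: Flags and blame.** A hub $h$ is *flagged* after step $l<k$ if $\Phi_S^{l+1}>\theta$ for some insulator $S$ attached to $h$ in some rewiring. This condition depends only on the transcripts of $h$ up to step $l$, and it is the same condition in every rewiring. Let $F_h$ be the event that $h$ is ever flagged.

By (1) and Markov's inequality, $F_h$ has probability $\lesssim\theta^2$ in the real run. Its probability $\beta_h$ in the frozen run differs by at most $p$, so $\beta_h\lesssim\theta^2$.

A fault of an insulator at step $l$ is *premature* if its hub is not flagged after step $l-1$. The sum of $\varphi_S^l$ over such steps is at most $\theta$. This has two consequences for a barrier $B$.

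- **(P1)** When $B$ is frozen, it has a premature fault with probability at most $d\theta$. This remains true after fixing any tapes that belong neither to $B$ nor to its hubs.
- **(P2)** When only $B$ is frozen, it has a premature fault after a fault of another barrier with probability at most $d\theta p$.

For (P2), the conditional fault probabilities at the relevant steps sum to at most $d\theta$. They sum to zero unless another barrier faults, which has probability at most $p$.

Next we let a flagged hub name the edge responsible. Define
$$M^l=\theta^2+\Pr\{F_h\mid\text{transcripts of }h\text{ up to step }l\},$$
where the probability is computed by continuing the strategy of $h$ against dummies on all its edges. Then $M^0\lesssim\theta^2$, and $M^l\ge1$ once $h$ is flagged.

For an edge $e$ at $h$, let $\Lambda_e^l$ be the product of $M^j/M^{j-1}$ over the steps $j\le l$ at which $h$ receives a bit on $e$. When $h$ is first flagged, it *blames* the edge with the largest $\Lambda_e^l$, with ties broken by label. Let $F_{h,e}$ be the event that $h$ is flagged and blames $e$. These events partition $F_h$, and their definition does not depend on the rewiring.

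**Claim.** *In any rewiring, fix all tapes except those of the hubs and barriers of one cell. Except with probability $\lesssim\theta$, the following holds in the real run: if a hub of the cell is flagged, then some hub of the cell is flagged and blames its leg.*

To prove the claim, freeze the barriers of the cell. A hub $h$ of the cell then faces dummies on all edges except its leg $e^*$. Whatever arrives on $e^*$, the processes
$$\Lambda_e^l\quad(e\ne e^*)\qquad\text{and}\qquad\frac{M^l}{M^0\Lambda_{e^*}^l}$$
are positive martingales starting at 1. Indeed, they change only at bits sent by $h$ or by these dummies, and at such a step $M^{l-1}$ is the conditional mean of $M^l$.

Put $\lambda=(M^0)^{-1/2}$. By the maximal inequality for nonnegative martingales, each process reaches $\lambda$ with probability at most $1/\lambda\lesssim\theta$. If none does, then at the time of flagging
$$\Lambda_{e^*}^l>\frac1{M^0\lambda}=\lambda>\Lambda_e^l\qquad(e\ne e^*),$$
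so $h$ blames its leg.

By (P1), except with probability $\kappa\theta$, the cell also has no premature fault. In that case the real run agrees with this run up to the first flag in the cell, or throughout if there is no flag. The claim follows.

**Step 3: Two hubs are rarely both flagged.** Let
$$w=\max_{h\ne h'}\Pr\nolimits_G(F_h\cap F_{h'}),$$
and let $h_1,h_2$ attain the maximum. Choose cell positions $\Gamma_1,\Gamma_2$ such that no barrier is adjacent to hubs of both. The positions containing $u_1$ and $u_2$ have this property.

Form a rewiring $G'$ with $h_1$ in $\Gamma_1$ and $h_2$ in $\Gamma_2$. Each hub $h$ placed in $\Gamma_1$ has an edge $e$ with
$$\Pr\nolimits_G(F_{h,e}\cap F_{h_2})\le\frac{w}{4d}.$$
Make this edge its leg in $G'$. Choose the legs of $\Gamma_2$ in the same way, using $h_1$.

In $G'$, let $E_i$ be the event that the frozen run has a fault of some barrier adjacent to no hub of $\Gamma_i$. This event has probability $\lesssim\theta^3$ and depends only on tapes outside $\Gamma_i$. The claim and topology privacy give
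$$\Pr\nolimits_{G'}(E_i\cap F_{h_1}\cap F_{h_2})\le C^\kappa\theta^4+d\Big(\frac w{4d}+\sigma\Big).$$

If neither $E_1$ nor $E_2$ occurs, there is no fault, and the real run equals the frozen run. In the frozen run, both hubs are flagged with probability $\beta_{h_1}\beta_{h_2}\lesssim\theta^4$. Therefore
$$w-\sigma\le\Pr\nolimits_{G'}(F_{h_1}\cap F_{h_2})\le C^\kappa\theta^4+\frac w2+2d\sigma,$$
and hence
$$w\lesssim\theta^4+\sigma. \tag{2}$$

**Step 4: Faults stay local.** Return to $G$, and exclude the following events.

1. Two hubs are flagged in the real run.
2. In the real run, the first fault of some barrier is premature and follows a fault of another barrier.
3. In the frozen run, a barrier faults and a hub not adjacent to it is flagged.
4. In the frozen run, two barriers without a common hub both fault.

The first event is bounded by (2), and the second by (P2). For each of the boundedly many pairs in the last two events, the two occurrences depend on disjoint tapes. The total excluded probability is thus $\lesssim\theta^4+\sigma$.

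Suppose that the real run has a fault, and let $B_1$ be the first barrier to fault. We show that every other faulty barrier shares a hub with $B_1$. Since events 1 and 2 are excluded, each such barrier is adjacent to the unique flagged hub $h$, and it first faults after $h$ is flagged. If $h$ were not adjacent to $B_1$, its transcripts up to its flag would equal those of the frozen run. Event 3 would then occur.

For the leg $e_j=u_jv_j$, define $\widetilde X_j$ as follows. Consider the run in which exactly the barriers within distance 5 of $u_j$ are active. If the first fault of an active barrier occurs within distance 3 of $u_j$, let $\widetilde X_j$ be the transcript of $e_j$ in this run. Otherwise let it be the transcript in the frozen run. Each $\widetilde X_j$ depends only on tapes within distance 6 of $u_j$, so these $d$ variables are independent.

Outside the excluded events, $\widetilde X_j$ equals the real transcript. This is clear if there is no fault. Otherwise there are three cases, according to the distance from $u_j$ to $B_1$.

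- **Distance at most 3.** All faulty barriers are within distance 5, so the run defining $\widetilde X_j$ is the real run.
- **Distance 5.** No barrier adjacent to $u_j$ faults, so the real transcript is the frozen one. The first active fault is at $B_1$, so $\widetilde X_j$ is also the frozen transcript.
- **Distance at least 7.** The real transcript is again the frozen one. A first active fault within distance 3 would, together with the fault of $B_1$, give event 4. Hence $\widetilde X_j$ is the frozen transcript.

The real leg transcripts are therefore within $\lesssim\eta^{4/3}+\sigma$ of a product law. Lemma B.2 completes the proof. ∎

## Appendix E: The Proof of Theorem III.9

Call a subgraph $U$ *rigid* if, after omitting any one leg, the marginal of $Q_U$ on the remaining legs is within $\lesssim\eta$ of $\pi$.

**Step 1: Every pod with at most $n/2$ nodes is rigid.** Let $S$ be such a pod. Form $G_1\in\mathcal G$ by joining $S$ to a barrier on all remaining labels. Form $G_2\in\mathcal G$ from two barriers with about $n/2$ labels each, joined by the same legs $u_jv_j$.

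By Lemma B.3, the leg transcripts are within $\lesssim\eta$ of $Q_S$ in $G_1$, and within $\lesssim\eta$ of $\pi$ in $G_2$. In both graphs, all neighbors of $v_j$ other than $u_j$ lie in the insulator containing $v_j$. Lemma III.5 therefore applies to any $t=d-1$ legs. This proves rigidity, with one error bound for all such pods.

**Step 2: Trees of at most $\kappa$ such pods are rigid.** It suffices to join two rigid subgraphs $U,U'$ along one leg $f$. Suppose that the omitted leg $e$ belongs to $U$.

Regard $U$, with the dummy on $e$, as one strategy. Regard $U'$, with dummies on all its legs except $f$, as another. By Lemma B.1(a), the legs of $U$ other than $e$, including $f$, are within $\lesssim\eta$ of $\pi$.

Given the transcript of $f$, the other legs of $U'$ are independent of those of $U$, and they have the same conditional law as under $Q_{U'}$. Rigidity of $U'$ now gives the assertion.

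**Step 3: Dependence and outflow.** Let $X$ be the tuple of leg transcripts under $Q_U$. Define
$$\tau(U)=\sum_eH(X_e)-H(X),\qquad o_e(U)=\sum_l\big[H(z_l\mid X_e^{l-1})-H(z_l\mid X^{l-1})\big].$$
The second sum runs over the bits $z_l$ that $U$ sends on $e$. The *outflow* $o_e$ is nonnegative and is a form of directed information [13]. A dummy's bit depends only on its own leg, so the chain rule gives
$$\tau(U)=\sum_eo_e(U). \tag{3}$$

We also use continuity of entropy [14]: two laws on at most $\kappa C$ bits, at distance $\lesssim\eta$, have entropies within $\lesssim\sqrt\eta$.

**Step 4: Halving the dependence.** Let $S$ be a pod with legs $f_1,\dots,f_d$. We enlarge it by a fixed number of nodes.

A *spine* is a path of $2d$ copies of the pod $K_d$, with consecutive copies joined by one leg. It has $r+1$ legs, where
$$r=2d(d-2)+1\ge2d .$$
Attach a spine $T_i$ to $S$ along each $f_i$, and give its other $r$ legs fresh outer endpoints. The tree $U_i=S\cup T_i$ is rigid by Step 2.

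Under $Q_{U_i}$, let $Y$ be the transcripts of these $r$ legs, and let $Z$ be the transcripts of the legs $f_j$ with $j\ne i$. By rigidity, each of $Y$ and $Z$ is within $\lesssim\eta$ of $\pi$. Moreover, $Y$ and $Z$ are independent given $X_{f_i}$. Hence
$$\tau(U_i)\le I(Y;Z)+C^\kappa\sqrt\eta\le I(X_{f_i};Z)+C^\kappa\sqrt\eta .$$
By Lemma B.1(a), $X_{f_i}$ is within $\lesssim\eta$ of $\pi_{f_i}$, as it is under $Q_S$. The conditional law of $Z$ is the same in both systems. Thus $(X_{f_i},Z)$ is within $\lesssim\eta$ of $Q_S$, and
$$\tau(U_i)\le\tau(S)+C^\kappa\sqrt\eta. \tag{4}$$

By (3), one of the $r$ legs, say $e_i$, satisfies $o_{e_i}(U_i)\le\tau(U_i)/r$. Group the outer endpoints of the unchosen legs into $r-1$ sets, each containing one endpoint from every spine. Turn each set into a clique $K_d$, called a *connector*. Let $S'$ consist of $S$, the spines and the connectors. Its legs are $e_1,\dots,e_d$.

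*The subgraph $S'$ is a pod.* In its closure, contract $S$ and every clique $K_d$ just added. What remains is $d$ paths and $r+1$ further vertices, each adjacent to one vertex of every path. Remove at most $d-1$ vertices. One path is intact, and it connects all surviving further vertices.

Each path vertex has $d$ routes to distinct further vertices, disjoint except at their start. A route uses one of its own legs, or a neighbor on the path followed by a leg of that neighbor. Such a leg exists because $d\ge3$. For each surviving path vertex, one route survives. The contracted graph is therefore $d$-connected, and Lemma III.4 restores the contracted pods. All new nodes have degree $d$.

*The law of the legs of $U_i$ is almost unchanged inside $S'$.* Fix $i$ and some $j\ne i$. Divide $S'$ into $U_i$, the union of $T_j$ with all connectors, and the remaining spines. Each piece is a tree of pods, so it is rigid. Each has exactly one leg of $S'$, and we include the dummy on that leg in the piece.

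By Lemma B.1(a), the edges between the pieces are jointly within $\lesssim\eta$ of $\pi$. These edges include all legs of $U_i$ except $e_i$, which are also within $\lesssim\eta$ of $\pi$ under $Q_{U_i}$. Given those legs, the conditional law of $X_{e_i}$ is the same in both systems. Hence, when $S'$ runs against dummies, all legs of $U_i$ together are within $\lesssim\eta$ of $Q_{U_i}$.

*The dependence is halved.* Given the past of the legs of $U_i$, a bit that $U_i$ sends on $e_i$ is independent of the past of the other legs of $S'$. Its entropy given the past of the legs of $S'$ is therefore at least its entropy given the past of the legs of $U_i$. By continuity of entropy,
$$o_{e_i}(S')\le o_{e_i}(U_i)+C^\kappa\sqrt\eta .$$
Sum over $i$, and use (3), (4) and $r\ge2d$. This gives
$$\tau(S')\le\tfrac12\tau(S)+C^\kappa\sqrt\eta. \tag{5}$$
If the legs $e_i$ are prescribed instead of chosen, the same argument gives
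$$\tau(S')\le d\,\tau(S)+C^\kappa\sqrt\eta. \tag{6}$$

**Step 5: Iteration.** Take a frame with $\kappa_0\log(C/\eta)\le|L|\le n/2$, and reserve its nodes $u_1,\dots,u_d$. Start from a band-graph pod, for which $\tau\le dC$. Enlarge it $\lceil\log(dC/\eta)\rceil$ times, using (5). The outer endpoints of the chosen legs become nodes of the next spines. Finally, enlarge once more with the prescribed legs $e_i=u_iv_i$, using (6).

Each enlargement consumes a fixed number of labels, whichever legs are chosen. We can therefore give the initial band graph exactly the labels of $L$ that will be left over. For large $\kappa_0$ there are more than $d$ of them.

Every intermediate pod has at most $n/2$ nodes. Step 1 applies to each directly, so the constants in (5) and (6) do not grow during the iteration. The final pod has the given frame and satisfies $\tau\lesssim\sqrt\eta$.

By Pinsker's inequality [14], its leg transcripts are within $\lesssim\eta^{1/4}$ of the product of their marginals. By Step 1, each marginal is within $\lesssim\eta$ of $\pi_e$. The pod is therefore an insulator with error $\lesssim\eta^{1/4}$. ∎

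## References

[1] Y. Mo and R. M. Murray, "Privacy preserving average consensus," *IEEE Trans. Automatic Control*, vol. 62, no. 2, pp. 753–765, 2017.

[2] J. He, L. Cai, P. Cheng, J. Pan, and L. Shi, "Consensus-based privacy-preserving data aggregation," arXiv:1609.06381, 2016.

[3] N. Gupta, J. Katz, and N. Chopra, "Information-theoretic privacy in distributed average consensus," arXiv:1809.01794, 2018.

[4] T. Moran, I. Orlov, and S. Richelson, "Topology-hiding computation," in *Proc. TCC*, 2015.

[5] M. Hinkelmann and A. Jakoby, "Communications in unknown networks: Preserving the secret of topology," *Theoretical Computer Science*, vol. 384, 2007.

[6] A. Akavia, R. LaVigne, and T. Moran, "Topology-hiding computation on all graphs," in *Proc. CRYPTO*, 2017.

[7] M. Ball, E. Boyle, R. Cohen, T. Malkin, and T. Moran, "Is information-theoretic topology-hiding computation possible?" in *Proc. TCC*, 2019.

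[8] M. Ball, E. Boyle, R. Cohen, L. Kohl, T. Malkin, P. Meyer, and T. Moran, "Topology-hiding communication from minimal assumptions," *Journal of Cryptology*, vol. 36, no. 4, art. 39, 2023.

[9] D. Banoun, E. Boyle, and R. Cohen, "Information-theoretic topology-hiding broadcast: Wheels, stars, friendship, and beyond," in *Proc. ITC*, 2024.

[10] Y. Li, J. He, J. M. Hendrickx, and D. V. Dimarogonas, "Preserving topology privacy of network systems by feedback: Conditions and distributed design," arXiv:2605.15743, 2026.

[11] O. Goldreich, "A note on computational indistinguishability," *Information Processing Letters*, vol. 34, pp. 277–281, 1990.

[12] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[13] J. L. Massey, "Causality, feedback and directed information," in *Proc. ISITA*, 1990.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
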